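# A Dichotomy for Riffle Independent Inference with Incomplete Rankings and Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

People seldom rank every item on offer. They rate some items, sort a subset, or answer pairwise questions, not always correctly. Riffle independent models of rankings can be conditioned efficiently on partial rankings, but none of these observations is a partial ranking. Huang, Kapoor, and Guestrin left the complexity of conditioning on other observations open.

In this paper, we classify all observations built from exact or noisy pairwise comparisons by a single parameter, the *snag number* $\nu$, which vanishes on partial rankings. Every hierarchical riffle independent model with $n$ items and $|H|$ parameters can be conditioned exactly using $n^{O(\nu+1)}|H|$ operations. Conversely, inference with any one observation of snag number $\nu$ is as hard as counting the solutions of 3-CNF formulas of length $\Omega(\nu)$. A dichotomy follows. On a hereditary class of observations, either $\nu$ is bounded and exact inference takes polynomial time, or inference is #P-hard and even approximate inference is NP-hard. When unobserved items may be added, the same boundary holds for repeated insertion models. Finally, every subset observation other than a partial ranking, pairwise or not, becomes intractable when it is repeated on disjoint groups of items.

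## 1. Inference from Preference Data: Which Observations Are Tractable?

A probabilistic model of rankings is useful only if it can be conditioned on the data that people actually supply. Consider a film catalog. One viewer gives star ratings to some films and leaves the others unrated. A second sorts the films she has seen from best to worst. A third answers a list of pairwise questions and sometimes makes mistakes. In each case we would like the probability of the answer and the posterior distribution of the viewer's full ranking.

Huang, Kapoor, and Guestrin (2012) studied this problem for *hierarchical riffle independent models*, a family that contains the Mallows and repeated insertion models. They proved that a set of rankings factors along every hierarchy if and only if it is a *partial ranking*, meaning an ordering of all the items with ties allowed. Conditioning on a partial ranking therefore takes $O(n|H|)$ operations.

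None of our three viewers supplies a partial ranking. The theorem just quoted, however, excludes only algorithms that update each factor of the model separately. Its authors left the computational question open, and conjectured that richer observations may require approximate inference.

We answer the question for all pairwise data. Exact inference extends well beyond partial rankings, and where it fails, approximation fails too. The deciding quantity is the *snag number* $\nu$. For noiseless data, it is the largest number of disjoint blocks of three consecutive items, in a ranking consistent with the data, such that exactly one pair in each block has a known order.

Our main contributions are the following.

- We prove that every pairwise observation splits into $n^{O(\nu)}$ disjoint pieces, each a partial ranking modified by $O(\nu)$ pinned items (Theorem 8). This gives exact likelihoods, posterior samples and most probable rankings in $n^{O(\nu+1)}|H|$ operations, for every hierarchy (Theorem 9).
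- We prove a converse for each individual observation: inference with it can count the solutions of any 3-CNF formula of length up to a constant fraction of $\nu$ (Theorem 14).
- We deduce a dichotomy for hereditary classes of observations. It also holds for repeated insertion models if the class allows unobserved items to be added (Theorem 16).
- We turn the algebraic impossibility theorem of Huang et al. into a computational one for arbitrary observations (Theorem 18).

In the catalog, the first viewer can be handled exactly in polynomial time for any fixed number of stars, however many films are rated. For the other two, even approximating the likelihood is NP-hard, already for repeated insertion models.

## 2. Riffle Independent Models

A ranking of an item set $\Omega$ is a bijection $\sigma:\Omega\to\{1,\dots,n\}$. We write it as a list, such as $Corn|Peas|Apples$, with rank 1 first. For $A\subseteq\Omega$, the *relative ranking* $\phi_A(\sigma)$ is the ranking induced on $A$. If $A$ and $B$ partition the items, the *interleaving* $\tau_{AB}(\sigma)$ is the word recording which of the two sets occupies each rank. A ranking corresponds to exactly one triple $(\tau_{AB},\phi_A,\phi_B)$.

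**Definition 1** (Hierarchical model; Huang & Guestrin, 2012). A *hierarchy* $H$ is a binary tree whose leaves partition $\Omega$. We identify each node with the set of items below it. A *model* gives each leaf $S$ a distribution $h_S$ on its rankings, and each internal node $S$, with children $A$ and $B$, a distribution $\theta_S$ on interleavings. Its distribution is $h=h_\Omega$, where
$$h_S(\pi)=\theta_S(\tau_{AB}(\pi))\cdot h_A(\phi_A(\pi))\cdot h_B(\phi_B(\pi)).$$
The leaf and interleaving distributions are explicit tables of rational numbers, with $|H|$ entries in total.

A model is *$d$-thin* if its leaves have at most $d$ items and every internal node has a leaf as a child. Such a model builds a ranking by inserting at most $d$ items at a time, and has size $n^{O(d)}$. The 1-thin models are the *repeated insertion models* (Doignon, Pekeč, & Regenwetter, 2004), of which the Mallows model is a special case.

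Given a likelihood $L\ge 0$ on rankings, the basic inference tasks are to compute
$$Z(h,L)=\sum_\sigma h(\sigma)L(\sigma)$$
and, when $Z>0$, to sample the posterior $hL/Z$.

## 3. Pairwise Observations

**Definition 2** (Pairwise observation). A *pairwise observation* is a likelihood, not identically zero, of the form
$$L(\sigma)=\prod_{(i,j):\,\sigma(i)<\sigma(j)}w(i,j),$$
with rational weights $w(i,j)\ge0$. A ranking is *feasible* if $L(\sigma)>0$.

An exact report that $i$ is preferred to $j$ sets $w(j,i)=0$. The same report with error probability $\varepsilon$ sets $w(i,j)=1-\varepsilon$ and $w(j,i)=\varepsilon$. An item is *unobserved* if all its weights equal 1.

Let $\prec$ be the transitive closure of the exact reports. The feasible rankings are the linear extensions of this partial order. We always set $w(j,i)=0$ when $i\prec j$, which does not change $L$. A pair is *noisy* if it is incomparable under $\prec$ and $w(i,j)\ne w(j,i)$. On feasible rankings, $L$ is a constant times the product of the weights of the noisy pairs.

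**Definition 3** (Snag number). A *snag* is a set of three items that contains either

- exactly one comparable pair, or
- no comparable pair and at least one noisy pair.

A ranking *displays* a snag if it gives the three items consecutive ranks. The *snag number* $\nu(L)$ is the largest number of disjoint snags displayed by one feasible ranking.

**Example 4.** *If we know only that Corn is preferred to Peas, then $\{Corn,Peas,Apples\}$ is a snag. Now suppose that many foods are rated on a scale with $r$ levels and the rest are unrated. There may be many snags, but few can be displayed together. A displayed snag consists of an unrated item, the last item of one level, and the first item of the next. Hence $\nu\le r-1$. Table 1 gives further examples.*

| Observation | Snag number |
|---|---|
| Partial ranking | $0$ |
| Top $k$ items of a subset, in order | at most $k$ |
| Ratings on $r$ levels, with unrated items | at most $r-1$ |
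| Partial ranking of all but $k$ items | at most $k$ |
| Exact or noisy comparisons, each involving one of $k$ fixed items | at most $k$ |
| Full ranking of $k$ of the $n$ items | $\min(\lfloor k/2\rfloor,\,n-k)$ |
| $k$ disjoint exact or noisy comparisons, $n\ge3k$ | $k$ |

Table 1: Snag numbers of common observations.

## 4. Pinned Partial Rankings

We first describe the pieces into which observations will be split. Given an ordered partition of a set $U$ into blocks, a *weighted partial ranking* is a function
$$F(\pi)=\prod_{\pi(i)<\pi(j)}v(i,j).$$
Here $v(i,j)=0$ if the block of $i$ comes after that of $j$, $v(i,j)$ is any positive number if $\{i,j\}$ is a block, and $v(i,j)=1$ otherwise. Thus $F$ is a partial ranking whose blocks of size two may carry weights.

**Definition 5** (Pinned partial ranking). Fix items $x_1,\dots,x_k$, called *pins*, and ranks $r_1<\dots<r_k$. Call the other items *free* and let $U$ be their set. A free item lies in *gap* $s$ if exactly $s$ pins precede it. A *$k$-pinned partial ranking* is a function that vanishes unless $\sigma(x_s)=r_s$ for all $s$, and otherwise equals
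$$\Lambda(\sigma)=\kappa\cdot F(\phi_U(\sigma))\prod_{j\in U}g_j(\text{gap of }j),$$
where $\kappa>0$, $F$ is a weighted partial ranking of $U$, and each $g_j$ is nonnegative.

**Example 6.** *A diner likes some foods, dislikes others, and has not rated the rest. Split the feasible rankings according to the last liked food and its rank. With that food pinned, the other liked foods must lie in gap 0, the disliked foods must lie in gap 1, and the unrated foods may lie in either. The observation is thus a sum of at most $n^2$ one-pinned partial rankings.*

A pinned partial ranking need not factor along a hierarchy. It does factor once each node is told how many of its items lie in each gap.

**Proposition 7.** *If $\Lambda$ is a $k$-pinned partial ranking, then $Z(h,\Lambda)$ can be computed with $O(n(n+1)^k|H|)$ arithmetic operations.*

*Proof.* For a node $S$, let $F_S$ be the product defining $F$, restricted to pairs of free items of $S$. If $S$ has children $A$ and $B$, then
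$$F_S(\pi)=F_{AB}(\tau^\circ)\,F_A(\phi_A(\pi))\,F_B(\phi_B(\pi)),$$
where $\tau^\circ$ is the interleaving of the free items and $F_{AB}$ is computable in $O(n)$ operations. Indeed, both sides vanish unless the free items of $A$ and those of $B$ are each sorted by block. When they are, $\tau^\circ$ determines the block and side at every position, and so determines the product over pairs with one item on each side.

Let $c=(c_0,\dots,c_k)$ be nonnegative integers with sum $|S\cap U|$. A ranking of $S$ *fits* $c$ if it lists $c_0$ free items, then $x_1$ if $x_1\in S$, then $c_1$ free items, then $x_2$ if $x_2\in S$, and so on. This assigns a gap to each free item of $S$. Define
$$T_S(c)=\sum_{\pi\text{ fits }c}h_S(\pi)F_S(\pi)\prod_{j\in S\cap U}g_j(\text{gap of }j).$$
At a leaf we evaluate this sum from the table.

At an internal node, call an interleaving $\tau$ *admissible* if each position that $c$ reserves for a pin belongs to the side containing that pin. Let $c^A$ and $c^B$ count the letters $A$ and $B$ of $\tau$ in each gap. A ranking fits $c$ exactly when its interleaving is admissible and its two relative rankings fit $c^A$ and $c^B$. In that case the assigned gaps agree, and $\tau^\circ$ is $\tau$ with the pin positions deleted. Therefore
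$$T_S(c)=\sum_{\tau\text{ admissible}}\theta_S(\tau)\,F_{AB}(\tau^\circ)\,T_A(c^A)\,T_B(c^B).\tag{4.1}$$
The answer is $\kappa T_\Omega(c)$, where $c$ lists the gap sizes fixed by $r_1,\dots,r_k$. Each node has at most $(n+1)^k$ vectors $c$, and each vector costs $O(n)$ operations per table entry. □

For $k=0$ this is the algorithm of Huang et al. (2012).

## 5. Decomposing Pairwise Observations

The snag number is defined by a local condition on triples. Our main structural result shows that it controls the whole observation.

**Theorem 8.** *Every pairwise observation with snag number $\nu$ is a sum of $n^{O(\nu)}$ pinned partial rankings with disjoint supports and at most $53\nu$ pins each. The sum can be constructed in $n^{O(\nu+1)}$ operations.*

For $\nu=0$ the sum has one term and no pins, so $L$ is a multiple of a weighted partial ranking. This is the case treated by Huang et al., including their exception for blocks of size two. Before proving Theorem 8, we give its consequence for inference.

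**Theorem 9** (Exact inference). *Given a model $h$ and a pairwise observation $L$ with snag number $\nu$, one can compute $Z(h,L)$ in $n^{O(\nu+1)}|H|$ arithmetic operations. If $Z>0$, the same bound holds for drawing an exact posterior sample, finding a most probable ranking, and computing the posterior distribution of the interleaving at every internal node and of the relative ranking at every leaf.*

*Proof.* For $Z$, apply Proposition 7 to each term of Theorem 8. To sample, choose a term in proportion to its value, then descend the hierarchy, choosing each interleaving or leaf ranking in proportion to its summand. Since the supports are disjoint, replacing sums by maxima finds a most probable ranking. The posterior probability of the outcome with table entry $\theta$ is $(\theta/Z)\,\partial Z/\partial\theta$, and one backward pass through (4.1) gives all these derivatives. All numbers involved have polynomial bit length. □

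To prove Theorem 8, we attach a short *record* to each feasible ranking and establish three claims: a record names only $O(\nu)$ items, there are only $n^{O(\nu)}$ records, and $L$ is a pinned partial ranking on the rankings that share a record.

### 5.1 Release Times and Records

Fix a feasible ranking $\sigma$. The *release time* of an item $j$ is
$$\rho(j)=\max\{\sigma(p):p\prec j\},$$
or 0 if $j$ has no predecessor. Let $0=t_0<t_1<\dots<t_q$ be the distinct release times, and put $t_{q+1}=n$. For $1\le i\le q+1$, *cell* $i$ is the interval of ranks $(t_{i-1},t_i]$, and $a_i$ is the item at rank $t_i$. For $1\le i\le q$, define
$$D_i=\{p:\ p\prec b\text{ for every }b\text{ with }\rho(b)=t_i\}.$$
Then $a_i\in D_i$, and every item of $D_i$ has rank at most $t_i$.

An item $j$ is *available* for cell $i$ if $\rho(j)\le t_{i-1}<\sigma(j)$. Every item is available for the cell that it occupies.

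**Lemma 10** (Rearrangement). *Items available for the same cell are incomparable. Assign each item to any cell for which it is available, and list the cells in order, with any order inside each. The resulting ranking is feasible. The cells need not keep their original sizes.*

*Proof.* Suppose $p\prec j$, with $p$ available for cell $i$ and $j$ for cell $i'$. Then $t_{i-1}<\sigma(p)\le\rho(j)\le t_{i'-1}$, so $i<i'$. □

Algorithm 1 selects the items to be pinned. Items and pairs are scanned in a fixed order, which also breaks ties.

> **MARK**($\sigma$). Start with $X=\emptyset$.
>
> *First pass.* For $i=1,\dots,q$, scan the items $j\notin X\cup D_i$ with $\rho(j)\le t_{i-1}$, testing whether $\sigma(j)>t_{i-1}$. If no test succeeds, call $i$ *good*. Otherwise stop at the first success, name that item $f_i$, call $i$ *bad*, and add $f_i$, $a_i$ and $a_{i+1}$ to $X$.
>
> *Zones.* Call $0$ and $q+1$ good. Cut the ranks after $t_i$ for each good $i$. The resulting intervals are the *zones*.
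>
> *Second pass.* Scan the noisy pairs $\{j,j'\}$, named so that $\rho(j)\le\rho(j')$. Skip a pair if it meets $X$ or if its two items fill a zone. Otherwise test whether $\sigma(j)>\rho(j')$. If so, call the pair *live* and add both items to $X$.
>
> **Return** the *record*: the function $\rho$, the pairs $(t_{i-1},f_i)$ for bad $i$, the live pairs, and the items of $X$ with their ranks.

Algorithm 1: Computing the record of a feasible ranking.

Let $j$ be outside $X$ at the end of the first pass. Then
$$\sigma(j)\le t_i\iff\rho(j)<t_i\qquad\text{for every good }i.\tag{5.1}$$
This is clear for $i=0$ and $i=q+1$, and the forward implication always holds. For other $i$, if $\rho(j)<t_i<\sigma(j)$, then $j\notin D_i$ and its test would succeed, making $i$ bad. In other words, (5.1) says that the ranks $\sigma(j)$ and $\rho(j)+1$ lie in the same zone.

### 5.2 Proof of the Decomposition (Theorem 8)

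We first show that if many items are marked, then $\sigma$ can be rearranged to display many snags.

**Lemma 11.** *Algorithm 1 finds at most $7\nu$ bad indices and at most $16\nu$ live pairs. Hence $|X|\le53\nu$.*

*Proof.* Suppose there are $k_1$ bad indices and $k_2$ live pairs.

For each bad $i$ we have $f_i\notin D_i$, so there is an item $b_i$ with $\rho(b_i)=t_i$ and $f_i\not\prec b_i$. The items $a_i$ and $f_i$ are distinct and available for cell $i$. The item $b_i$ is available for cell $i+1$ but not for cell $i$. By Lemma 10, the only comparable pair in $\{a_i,f_i,b_i\}$ is $a_i\prec b_i$, so this triple is a snag.

The $a_i$ are distinct from one another, as are the $f_i$ and the $b_i$. Each triple therefore meets at most six others, and we can choose at least $k_1/7$ disjoint ones. For each chosen triple, place $a_i,f_i$ at the end of cell $i$ and $b_i$ at the start of cell $i+1$. Leave all other items in their cells. By Lemma 10, this is a feasible ranking displaying all the chosen snags. So $k_1\le7\nu$.

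For the second bound, start again from $\sigma$. The live pairs are disjoint. Move both items of each live pair $\{j,j'\}$ to the cell beginning at rank $\rho(j')+1$, for which both are available. By (5.1), no item changes zone.

Suppose a cell now holds one live pair and nothing else. This cell is not a zone by itself, since the pair would then have been skipped. One of its two end indices is therefore bad, so there are at most $2k_1$ such cells.

Any other cell holding $p\ge1$ live pairs has $s\ge\max(3,2p)$ items, all incomparable. We can give a separate third item to $\min(p,\lfloor s/3\rfloor)\ge p/2$ of these pairs and list the resulting snags consecutively. Lemma 10 gives $\nu\ge(k_2-2k_1)/2$, so $k_2\le16\nu$. Finally, $|X|\le3k_1+2k_2\le53\nu$. □

A record contains $n$ release times, but they turn out to be redundant.

**Lemma 12.** *The function $\rho$ can be computed in polynomial time from $\prec$ and the rest of the record.*

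*Proof.* Let $U=\Omega\setminus X$, let $u_1<u_2<\cdots$ be the ranks not occupied by $X$, and let $E=\{t_{i-1}:i\text{ bad}\}$. For $p\in U$ put $N(p)=|\{j\in U:\rho(j)\le\rho(p)\}|$. Define
$$\hat\sigma(p)=\begin{cases}\sigma(p)&p\in X,\\ u_{N(p)}&p\in U,\ \rho(p)\notin E,\\ 0&p\in U,\ \rho(p)\in E.\end{cases}$$
We claim that, for every $b$ with a predecessor,
$$\rho(b)=\max_{p\prec b}\hat\sigma(p).\tag{5.2}$$

In the middle case of the definition, $\rho(p)=t_{i-1}$ for a good $i$. By (5.1), $\hat\sigma(p)$ is then the largest of the ranks $u_s$ that is at most $t_i$. If $p\prec b$, then $\rho(b)\ge\sigma(p)>t_{i-1}$, so $\rho(b)\ge t_i\ge\hat\sigma(p)$. In the other two cases, $\hat\sigma(p)\le\rho(b)$ is immediate.

For equality, let $\rho(b)=t_i$ and take $p=a_i$. If $p\in X$, then $\hat\sigma(p)=t_i$. Otherwise both $i-1$ and $i$ are good, since either being bad would have marked $a_i$. Then (5.1) gives $\rho(p)=t_{i-1}$, and again $\hat\sigma(p)=t_i$. This proves (5.2).

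The items with release time 0 are the minimal ones. Suppose we know all items with release time below $t$, together with their release times. We can then compute $\hat\sigma$ on them. An item released at time $t$ has all its predecessors among them, so (5.2) identifies the items released at time $t$. Induction on $t$ recovers $\rho$. □

**Lemma 13.** *Let $\mathcal F\neq\emptyset$ be the set of feasible rankings with a given record. Then $\mathcal F=\{\sigma:\sigma(j)\in I_j\text{ for all }j\}$ for some sets of ranks $I_j$, and $L\cdot\mathbf 1_{\mathcal F}$ is a pinned partial ranking with pins $X$. Both descriptions are computable from the record in polynomial time.*

*Proof.* A ranking is feasible with release times $\rho$ exactly when

- (a) $\sigma(p)\le\rho(b)<\sigma(b)$ whenever $p\prec b$, and
- (b) $\sigma(j)\ne t_i$ whenever $1\le i\le q$ and $j\notin D_i$.

The record determines every test made by Algorithm 1 and its outcome. In particular, (5.1) determines which pairs fill a zone. So $\mathcal F$ is defined by (a), (b), and two further conditions:

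- (c) the items of $X$ have their recorded ranks, and
- (d) each test has its recorded outcome.

Each inequality or equality here restricts the rank of a single item. This gives the sets $I_j$.

Pin $X$ at its recorded ranks. Let the *home zone* of a free item $j$ be the zone containing rank $\rho(j)+1$, and let $F$ be the partial ranking of the free items by home zone. By (5.1), a ranking in $\mathcal F$ puts every free item in its home zone. Since $\mathcal F$ is nonempty, each zone has as many unpinned ranks as there are free items whose home it is. Hence every ranking that respects the pins and $F$ also puts each free item in its home zone.

Among the unpinned ranks of the home zone of $j$, membership in $I_j$ depends only on the gap. To see this, note that a cell boundary $t_i$ inside a zone has a bad index, so rank $t_i$ is pinned. Two unpinned ranks in the same zone and the same gap thus lie in the same cell, and (a) and (d) depend only on the cell.

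As for (b), suppose that $t_i$, with $1\le i\le q$, is an unpinned rank in the home zone of $j$. Then $i-1$ and $i$ are good, so this zone is cell $i$. In any ranking of $\mathcal F$, item $j$ is available for that cell. As $i$ is good and $j\notin X$, we have $j\in D_i$, so (b) does not exclude this rank.

Indicator weights $g_j$ on the gaps therefore express $\mathbf 1_{\mathcal F}$ as a pinned partial ranking. It remains to include the weights of the noisy pairs.

- If both items are pins, the weight is constant.
- If one is a pin, the weight depends only on the gap of the other, and we absorb it into that item's $g_j$.
- If both are free and fill a zone, they form a block of $F$, which can carry their weight.
- Otherwise the pair was tested and was not live. Then $\sigma(j)\le\rho(j')<\sigma(j')$ throughout $\mathcal F$, so the weight is constant. □

*Proof (of Theorem 8).* The records partition the feasible rankings. By Lemmas 11 and 12, a record is determined by $O(\nu)$ integers between 0 and $n$, so there are $n^{O(\nu)}$ records. Lemma 13 supplies one term for each.

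To construct the sum, first find $\nu$ by trying all families of $1,2,\dots$ disjoint ordered snags until some size fails. A family can be displayed exactly when each triple is ordered consistently with $\prec$ and contracting the triples creates no directed cycle other than loops.

Next, enumerate all candidate descriptions within the bounds of Lemma 11. For each, decode $\rho$, form the sets $I_j$, and use bipartite matching to look for a ranking that satisfies them. Keep the candidate only if such a ranking exists and Algorithm 1 returns that very record on it. This lists every record and nothing else. □

## 6. Impossibility Results

We now show that snags make inference hard in every observation that has many of them. Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs between one and three times. Its *length* is its number of literal occurrences. Any 3-CNF formula can be made sparse by replacing each variable with a cycle of copies that imply one another. This preserves the number of solutions and at most triples the length.

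**Theorem 14** (Converse of Theorem 9). *Suppose we are given a pairwise observation $L$, a feasible ranking $\sigma_0$ displaying $\nu$ disjoint snags, and a sparse formula $\Phi$ of length at most $\nu$.*

I. *The number of solutions of $\Phi$ can be computed in polynomial time from at most $\nu+1$ evaluations of $Z(h,L)$ on 6-thin models.*

II. *If $L$ has no noisy pairs, one can construct in polynomial time a 6-thin model with $Z(h,L)>0$ if and only if $\Phi$ is satisfiable.*

The observation is the same for all formulas. Only the model depends on $\Phi$.

### 6.1 Proof of the Converse (Theorem 14)

The idea is that a snag couples two tables that are independent under the prior. Split a snag into a pair $\{x,y\}$ and a third item $z$. Let a bit $\alpha$ choose the order of the pair, and let a bit $\beta$ choose whether $z$ goes between its two items or after both. The weights inside the snag then form a $2\times2$ matrix $M(\alpha,\beta)$.

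**Lemma 15.** *Every snag has a split and a labeling of the bits for which, after rescaling rows and columns by positive rationals,*
$$M=\begin{pmatrix}1&\lambda\\1&1\end{pmatrix},\qquad 0\le\lambda<1.$$
*If the snag contains a comparable pair, then $\lambda=0$.*

*Proof.* If the comparable pair is $x\prec z$, then of the four rankings only $y|z|x$ has weight zero. Label it $(0,1)$ and rescale the other entries to 1.

Otherwise all entries are positive. Put $R(i,j)=w(i,j)/w(j,i)$. The two ratios between the columns are $R(x,z)$ and $R(y,z)$, so $M$ is singular exactly when these are equal. Suppose this happens for all three choices of $z$, and call the common value $p_z$. Then $p_xp_y=p_xp_z=p_yp_z=1$, so all ratios equal 1 and no pair is noisy, a contradiction. Choose a nonsingular split, order the rows to make the determinant positive, and rescale. □

*Proof (of Theorem 14).* Assign a separate displayed snag to each literal occurrence $e$, split as in Lemma 15. On rankings obtained from $\sigma_0$ by permuting within these snags, $L$ is a positive constant times the product of the weights inside them. The model builds such a ranking in three stages.

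1. Insert the items outside the assigned snags deterministically, in the order of $\sigma_0$.
2. For each variable, form a leaf from the pairs $\{x_e,y_e\}$ of its occurrences. Its table is supported on two rankings, one for each truth value, in which $\alpha_e$ is the value of the literal $e$. Interleave this leaf deterministically, so that each pair takes its place in $\sigma_0$.
3. For each clause $c$, form a leaf from the items $z_e$ of its occurrences, in the order of $\sigma_0$. Its interleaving table chooses the bits $\beta=(\beta_e)_{e\in c}$.

The positions occupied by each pair do not depend on earlier choices, so each $\beta$ corresponds to one fixed interleaving. Every leaf has at most six items.

Choose nonnegative, nonzero functions $G_c(\beta)$. Let each variable table have equal weights and each clause table have weights $G_c$. Multiply these by the row and column scalings of Lemma 15, respectively, and normalize. Then
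$$Z(h,L)=C\sum_{\text{assignments}}\ \prod_c\ \sum_\beta G_c(\beta)\prod_{e\in c}M_e(\alpha_e,\beta_e),\tag{6.1}$$
where $C>0$ is computable from the construction.

For II, let $G_c$ be the indicator of $\beta\ne0$. A satisfied clause contributes at least 1, through $\beta=\alpha$. An unsatisfied clause contributes 0, because $M_e(0,1)=0$.

For I, note that $\bigotimes_{e\in c}M_e$ is invertible. There is thus a rational function $G_c^*$, possibly with negative values, for which the inner sum in (6.1) is 1 if $c$ is satisfied and 0 otherwise. With $G_c=G_c^*+t$, the outer sum is a polynomial in $t$ of degree at most $\nu$. Its value at $t=0$ is the number of solutions. For large integers $t$ all the $G_c$ are positive, so we can evaluate it at $\nu+1$ points and interpolate. □

### 6.2 A Dichotomy

A class of pairwise observations is *hereditary* if its weights come from a fixed finite set and it is closed under renaming and deleting items. Deleting an item removes its row and column from $w$. Ratings with at most five levels, rankings of subsets, and sets of comparisons with a fixed error rate all form hereditary classes.

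**Theorem 16** (Dichotomy). *Let $\mathcal C$ be a hereditary class.*

I. *If $\nu$ is bounded on $\mathcal C$, all the tasks of Theorem 9 take polynomial time, for all models.*

II. *Otherwise there is a constant $d$ such that, for $d$-thin models and observations in $\mathcal C$, computing $Z$ is #P-hard, approximating $Z$ within a factor of 2 is NP-hard, and sampling the posterior within total variation distance $1/4$ in polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$.*

III. *If $\nu$ is unbounded and $\mathcal C$ is also closed under adding unobserved items, the last two conclusions of II hold for repeated insertion models.*

*Proof.* Part I is Theorem 9, and Part III is proved in Appendix A.1.

For Part II, we first find members of $\mathcal C$ that can be constructed efficiently. Take a member and a feasible ranking displaying very many disjoint snags. Color each pair of these snags by the submatrix of $w$ on its six items, listed in rank order. There are finitely many colors. By Ramsey's theorem and deletion, for every $k$ the class has a member consisting of $k$ displayed snags whose pairs all have one color. Some color occurs for infinitely many $k$, and hence, by deletion, for every $k$. The resulting observation $L_k$ is determined by this fixed color and $k$, so it is constructible in polynomial time.

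Counting solutions of 3-CNF formulas is #P-hard (Valiant, 1979). Theorem 14 applied to the $L_k$ gives the first claim.

For the others we use the following theorem (Feige, 1998). There is an $\eta>0$ such that, for 3-CNF formulas with $m$ clauses and five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\eta m$ clauses.

Since the weights come from a finite set, the numbers $\lambda$ of Lemma 15 are at most some $\lambda_0<1$. Repeat the construction above with $r$ snags for each literal occurrence, letting the tables force their $\alpha$ bits to agree and their $\beta$ bits to agree. The model is $10r$-thin, and (6.1) holds with each $M_e$ replaced by an entrywise product of $r$ matrices. Let $G_c$ be the indicator of $\beta\neq0$.

A satisfied clause now contributes between 1 and 7, and a violated one at most $7\lambda_0^r$. So $Z/C\ge1$ for a satisfiable formula. For any formula, the assignments violating at least $\eta m$ clauses contribute at most
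$$2^{3m}\,7^m\lambda_0^{r\eta m}\le2^{-m}$$
to $Z/C$, if the constant $r$ is large enough. An approximation of $Z$ therefore distinguishes the two cases. In the satisfiable case, an approximate posterior sample reveals, with probability at least $1/2$, an assignment violating fewer than $\eta m$ clauses. In the other case no such assignment exists. □

It is natural to ask whether $\nu$ can be removed from the exponent of $n$ in Theorem 9. This is unlikely even for ratings.

**Proposition 17.** *Deciding whether a graph has a $k$-clique reduces in polynomial time to deciding whether $Z(h,L)>0$, where $h$ is 4-thin and $L$ consists of ratings on $2k+1$ levels with unrated items. In particular, inference is W[1]-hard when parameterized by $\nu$.*

*Proof.* See Appendix A.2. □

### 6.3 Beyond Pairwise Observations

Following Huang et al. (2012), call a likelihood *completely decomposable* if it factors as in Definition 1, up to a constant, along every hierarchy. Their Theorems 19 and 21 say that the indicator of a nonempty set of rankings is completely decomposable exactly when the set is a partial ranking.

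For a likelihood $L_0$ on a fixed number of items, let $L_0^{\oplus k}$ be the likelihood that puts $k$ disjoint groups of items in a known order and applies $L_0$ within each group. If $L_0$ is a partial ranking, then so is $L_0^{\oplus k}$, and inference is easy. For every other set of rankings it is hard.

**Theorem 18.** *Let $L_0$ be any nonnegative, nonzero, rational likelihood that is not completely decomposable. Then the conclusions of Theorem 16, Part II, hold for the family $\{L_0^{\oplus k}:k\ge1\}$.*

*Proof.* See Appendix A.3. □

## 7. Model Estimation from Ratings and Comparisons

Suppose each user has a ranking drawn independently from a model with a known hierarchy, and the likelihood of each user's answer is a pairwise observation. Different users may give different kinds of answers. The EM approach of Huang et al. (2012) extends as follows.

- **E-step.** For each user, compute the posterior distribution of every interleaving and leaf ranking by Theorem 9.
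- **M-step.** Replace each table by the average of its posterior distributions over the users.

The logarithm of $h$ is a sum with one term per table, so this M-step maximizes the expected log-likelihood. When the snag numbers are bounded, each iteration is exact and takes polynomial time, and held-out likelihoods can be evaluated exactly. As usual for EM, convergence to a global optimum is not guaranteed.

## 8. Related Work

### 8.1 Exact Inference with Ranking Models

Tractable conditioning on partial rankings goes back to Fligner and Verducci (1986) and Lebanon and Mao (2008) for Mallows models. Huang et al. (2012) extended it to every hierarchy, and theirs is the closest work to this paper. Their algorithm is the case $\nu=0$ of Theorem 9.

Désir, Goyal, Jagabathula, and Segev (2016) compute the Mallows probability that an item is the favorite within a subset. For repeated insertion models, Kenig, Ilijasić, Ping, Kimelfeld, and Stoyanovich (2018) compute the probability of a partial order at a cost governed by its *cover width*, which depends on the insertion order. Ping, Stoyanovich, and Kimelfeld (2020) answer queries about labeled items by tracking the first and last position of each label.

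The idea of carrying a few positions through a dynamic program, used in Proposition 7, comes from these last two papers. For insertion models, it already suffices for special cases such as Example 6. Theorem 8 is what makes the idea apply to every observation of bounded snag number, with noise and for every hierarchy.

Pérez (2026) represents riffle independent and insertion models as Bayesian networks on relative rank variables. Inference over those variables is controlled by treewidth, but a comparison between two items can depend on many of them.

### 8.2 Hardness and Classification Results

Counting linear extensions is #P-complete (Brightwell & Winkler, 1991), and Lu and Boutilier (2014) prove #P-hardness for Mallows models conditioned on arbitrary partial orders. These results do not say which classes of observations are hard. Kenig, Kimelfeld, Ping, and Stoyanovich (2017) prove a dichotomy of a different kind, for a class of conjunctive queries over preference databases.

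Theorem 16 is analogous to the theorem of Grohe (2007), which characterizes tractable constraint structures through treewidth. The change of basis in Theorem 14 is a holographic transformation (Valiant, 2008). Polynomial interpolation and the use of Ramsey's theorem on hereditary classes are standard.

## 9. Future Directions

### 9.1 Sharper Running Times

The exponent in Theorem 8 has a large constant, which we have not tried to optimize, and we report no experiments. For a particular data type, a direct decomposition as in Example 6 will be much smaller. Our general bounds also differ by a logarithmic factor: the algorithm enumerates $O(\nu\log n)$ bits, while Theorem 14 encodes $\Omega(\nu)$. Proposition 17 encodes $k$ vertices of a graph with $\nu\le2k$, but we do not have such a reduction for every observation.

### 9.2 Restricted Models and Typical Data

Our lower bounds choose the model adversarially. Narrower families can be easier: under the uniform prior, every noiseless pairwise observation admits efficient approximate sampling (Bubley & Dyer, 1999). We do not classify the tractable observations for Mallows models alone, or for data drawn from the model itself.

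## 10. Conclusion

Partial rankings are the first level of a scale of tractable observations, measured by the snag number. At every fixed level, all hierarchical riffle independent models admit exact inference in polynomial time. This covers ratings with missing items and top choices from subsets. A hereditary class of pairwise observations that is confined to no fixed level admits neither exact nor approximate inference in polynomial time, under standard assumptions.

## Appendix A. Proofs

### A.1 Repeated Insertion Models (Theorem 16, Part III)

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). An instance has $m$ clauses of three variables each, and asks for an assignment making exactly one variable true in every clause.

**A counter program.** Consider a row of counters, all initially zero. A *toss* draws a fair bit and adds it to every counter in a specified interval. A *test* checks that a counter equals a specified constant. We build a program in which some outcome passes all tests exactly when the instance is satisfiable.

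The row consists of auxiliary counters followed by clause counters $1,\dots,m$. Process the variables in turn. For each clause $c$ containing the current variable, toss a bit $y$ on the prefix of the row ending at $c$, and then a bit $y'$ on the prefix ending just before $c$. These are the $6m$ *main* tosses.

For every two consecutive main tosses of the same variable, use a fresh auxiliary counter. Just before the first of the two, make $6m$ tosses on this counter alone and test that it equals $6m$. Just after the second, test that it equals $6m+1$. The first test can always be met by a suitable outcome of the extra tosses. The second then says that the two main bits differ.

These tests force all bits $y$ of a variable to be equal, and all its bits $y'$ to be their complement. Read $y$ as the truth value. Clause counter $c$ then ends at $3(m-c)$ plus the number of true variables in $c$. We test that it equals $3(m-c)+1$. The program has $Q=O(m^2)$ tosses, and all tested constants lie in $[0,Q]$.

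**Simulating the program.** Take $L_k$ from the proof of Part II, with $2r$ snags for each test, where $r$ is chosen below. Reorder each snag so that a comparable or noisy pair $u,v$ in it is adjacent and in its preferred order. Call the resulting feasible ranking $\sigma_0$. Reversing such a pair multiplies the likelihood by at most a constant $\lambda_1<1$.

Allot the pairs to the counters from left to right, with $2r$ for each test on the counter. In $r$ of a test's pairs, call $u$ the *probe* and $v$ the *marker*. In the other $r$, exchange these roles.

Add unobserved items as needed. The model first inserts all items of $L_k$ except the probes, deterministically and in the order of $\sigma_0$. It surrounds each marker with $Q+1$ unobserved items on either side, forming that marker's *region*. It also places a *buffer* of $Q+1$ unobserved items between the regions of consecutive counters and at both ends of the row.

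The model then follows the program. Call the run in which all bits are zero the *reference run*.

- A toss inserts a new unobserved item into the buffer just left of its interval if the bit is 1, and into the buffer just right of it if the bit is 0. The insertion rank is $Q$ plus the rank at which that buffer currently starts in the reference run.
- A test against the constant $c$ inserts its probes deterministically. If a marker currently has rank $o$ in the reference run, its probe is inserted at rank $o+c$ when the probe is $u$, and at rank $o+c+1$ when it is $v$.

All insertion ranks are fixed in advance, so this is a repeated insertion model of polynomial size.

By induction, every region and buffer starts between 0 and $Q$ ranks later than in the reference run, and the regions of a counter with value $d$ start exactly $d$ ranks later. Indeed, given this statement, each insertion lands in its intended buffer or region. A probe lengthens its region by one in every run. A bit equal to 1 shifts exactly the regions in its interval, relative to the reference run, and shifts any buffer by at most one.

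When its probe arrives, a marker therefore has rank $o+d$. Its pair ends in the preferred order exactly when $d\ge c$ if the probe is $u$, and exactly when $d\le c$ if the probe is $v$. Apart from reversals of these pairs, the items of $L_k$ keep the order of $\sigma_0$.

Hence the likelihood equals a known constant $C$ if all tests pass, and is at most $C\lambda_1^r$ otherwise. Choose $r=O(Q)$ with $\lambda_1^r\le2^{-Q-3}$. Then $Z\ge C2^{-Q}$ for satisfiable instances and $Z\le C2^{-Q-3}$ for the others. In the satisfiable case, a posterior sample passes all tests with probability at least $7/8$, and its insertion positions reveal a satisfying assignment. This proves both claims. □

### A.2 Ratings and Cliques (Proposition 17)

Let the graph have vertices $1,\dots,N$ and at least one edge, and let $k\ge2$. Start with $kN$ unrated items in a fixed order, divided into $k$ consecutive groups of $N$. For $i=1,\dots,k$, insert an item $a_i$ just before the $v_i$-th item of group $i$, with $v_i$ uniform. The rank of $a_i$ is $o_i+v_i$ for a known offset $o_i$, and the ranges $o_i+\{1,\dots,N\}$ are disjoint.

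For each $i<j$, use one table to choose a uniformly random ordered pair $(u,v)$ of adjacent vertices and insert four new items. Two go immediately before and after the item at rank $o_i+u$, and two go around the item at rank $o_j+v$.

The rating levels are $B_0,\{a_1\},B_1,\dots,\{a_k\},B_k$, in this order. The two items inserted for index $i$ belong to $B_{i-1}$ and $B_i$, respectively, and likewise for $j$.

The ratings require $a_i$ and $a_j$ to lie between their two new items, which forces $(u,v)=(v_i,v_j)$. When this holds, all offsets change by known amounts, which we use in the next table, and the ranges stay disjoint. If it holds at every step, all ratings are respected. So $Z>0$ exactly when some $v_1,\dots,v_k$ are pairwise adjacent. Example 4 gives $\nu\le2k$, and the clique problem is W[1]-complete (Downey & Fellows, 1995). □

### A.3 Arbitrary Likelihoods (Theorem 18)

Normalize $L_0$ to a distribution. We first show that it fails to factor across some partition into two sets.

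Suppose instead that it factors across every such partition, and let $A_1,A_2$ be disjoint nonempty sets. Factoring across $A_1$ and its complement shows that $\phi_{A_1}$ is independent of the pair $(\phi_{A_2},\tau_{A_1A_2})$. Likewise, $\phi_{A_2}$ is independent of $\tau_{A_1A_2}$. The three are thus mutually independent, so $L_0$ factors along every hierarchy, a contradiction.

Hence, for some partition $A,B$, the array $L_0(\phi_A,\phi_B,\tau)$ has tensor rank greater than one. We claim that averaging one index against a suitable rational distribution leaves a matrix of rank at least two.

If a slice with fixed $\tau$ has rank at least two, use that slice. Otherwise the nonzero slices have the form $u_\tau v_\tau^{\mathsf T}$. If two of them have nonproportional $u$'s and nonproportional $v$'s, use their average. Otherwise all the $u_\tau$ are proportional or all the $v_\tau$ are. The array is then a vector in one index times a matrix of rank at least two in the other indices, and we fix the first index at a nonzero coordinate. This proves the claim.

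At least one remaining index is a relative ranking, which we may take to be $\phi_A$. Choose a nonsingular $2\times2$ submatrix, with $\alpha$ selecting $\phi_A$ and $\beta$ selecting the other index. Order the rows so that the determinant is positive. If exactly one off-diagonal entry vanishes, reverse both labelings if necessary so that it is the entry $(0,1)$. Rescaling gives
$$M=\begin{pmatrix}1&\lambda\\ \mu&1\end{pmatrix},\qquad0\le\lambda<1,\quad\mu\in\{0,1\}.$$

Now repeat the construction of Section 6.1, with copies of $A$ in place of the pairs and copies of $B$ in place of the items $z_e$. A clause has two tables, one for the relative ranking of its leaf and one for its interleaving. One of them chooses the bits $\beta$. The other draws the averaged index independently in each group.

The model is $d$-thin for a constant $d$, and (6.1) holds. The counting, approximation and sampling reductions used only that $M$ has unit diagonal, that $M(0,1)<1$, and that $0\le M(1,0)\le1$. They therefore apply unchanged. □
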